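# Sharp Rank and Rate Thresholds for Gaussian Gradients under Generalized Byzantine Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized Byzantine model, an attacker replaces up to $q$ of the $n$ values in each of the $d$ gradient coordinates. The guarantees of Xie, Koyejo and Gupta for this model scale with the trace of the gradient covariance. We study how much of the trace can be removed, for Gaussian gradients, a fixed ratio $q/n$, and large $n$ and $d$.

Suppose that $q<n/4$ and that the covariance has uniformly random eigenvectors. With high probability, the optimal squared error is of the order of the top eigenvalue, plus the sampling error, plus the sum of the eigenvalues beyond index $\frac{n-4q}{n-2q}d$. The indices in the upper and lower bounds differ by an arbitrarily small fraction of $d$. When $n\gtrsim d^2\log d$, one rule attains the upper bound without knowing the covariance. For isotropic noise and $q<n/2$, we also show that $1-2q/n$ is the threshold rate at which a linear encoding shared by all workers can remove the dimension dependence. Our rules take exponential time.

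## 1 Introduction

A parameter server must combine gradients that may have been altered in transit. In the classic Byzantine model, the alterations are confined to $q$ of the $n$ workers (Blanchard et al., 2017). Xie et al. (2018) let the attacker choose a different set of $q$ workers in every coordinate. They prove that the marginal median and the mean around median survive such attacks. Both error bounds are multiples of $\sqrt{\operatorname{tr}\Sigma}$, where $\Sigma$ is the covariance of a correct gradient.

In the classic model, the trace can be replaced by the top eigenvalue, apart from sampling error. In the generalized model this is impossible when $\Sigma=I$ (Liu et al., 2021). However, correlated coordinates can be checked against one another, and workers can rotate or encode their gradients. We ask how much this helps.

For generic eigenvectors, the answer is governed by
$$\beta=\frac{n-4q}{n-2q}.$$
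For example, let $q=n/10$ and $n\ge d$, and let the noise be standard Gaussian on a random subspace of dimension $r$. Then $\beta=3/4$. The optimal squared error is $O(1)$ for $r=0.74d$ and $\Omega(d)$ for $r=0.76d$.

The threshold comes from the following attack. Two gradient matrices can be made to look identical if they differ in at most $2q$ places per column. The attacker shifts the mean on a small block of coordinates. In almost $2q$ rows, it overwrites just that block. It spends the budget of all other columns on the remaining rows, each of which keeps about a fraction $1-\frac{2q}{n-2q}=\beta$ of its entries. If the noise has larger rank, the kept entries do not determine the block, and the shift can be hidden. Most of our work goes into showing that no attack does better.

Our contributions, for Gaussian gradients and fixed $q/n$, are as follows.

- For $q<n/4$ and random eigenvectors, we prove upper and lower bounds that meet at index $\beta d$ (Corollary 2). For $q>n/4$, we show that no choice of eigenvectors helps once a constant fraction of the eigenvalues are comparable to the largest (Theorem 2).
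- We attain the same upper bound with unknown covariance and unknown fault locations, provided that $n\gtrsim d^2\log d$ (Theorem 4).
- We prove a lower bound for every covariance and every linear encoding shared by the workers (Theorem 1). For isotropic noise, it gives the sharp rate $1-2q/n$ (Corollary 1).

## 2 Model

Worker $i$ computes $v_i\in\mathbb R^d$. Unless stated otherwise, the $v_i$ are i.i.d. $N(g,\Sigma)$, and $g\in\mathbb R^d$ is unrestricted. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and
$$T(x)=\sum_{l>x}\lambda_l .$$
We say that $\Sigma$ has *random eigenvectors* if its ordered eigenbasis is Haar distributed. Any fixed covariance has this form after a shared random rotation, which the attacker may know.

Worker $i$ sends $Av_i$, where $A\in\mathbb R^{m\times d}$ is a fixed encoder. We take $A=I$ except where an encoder is mentioned. The messages form the rows of a matrix $X$. The server receives a matrix $\tilde X$ that differs from $X$ in at most $q<n/2$ entries of each column. The attacker sees $X$ and $g$ before choosing the locations and values, and may randomize. Define
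$$\operatorname{Risk}(\Sigma)=\inf_{Aggr}\ \sup_{g,\ \text{attack}}\ \mathbb E\|Aggr(\tilde X)-g\|^2 ,$$
where the rule may depend on $\Sigma$.

Fix $\gamma\in(0,1/10)$. The positive constants $c,C$ depend only on $\gamma$ and may change between lines. Statements involving them assume $n,d\ge C$.

Matrix norms are operator norms. For a matrix $X$ with rows $x_i$, we write $\bar x$ for the mean row and $\operatorname{Cov}X=\frac1n\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. The vector $x_Z$ is $x$ with the coordinates outside $Z$ set to zero.

## 3 Limits of Byzantine Resilience

Dimensional $(\alpha,q)$-Byzantine resilience requires $\langle\mathbb E\,Aggr,g\rangle\ge(1-\sin\alpha)\|g\|^2>0$, together with moment bounds (Xie et al., 2018). This is a condition on an expectation, so an attack that occasionally exceeds its budget does not refute it. We therefore use couplings that always respect the budget.

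**Definition 1.** A vector $\delta\in\mathbb R^d$ is *confusable* if the message matrices for $g=0$ and $g=\delta$ can be coupled to differ, almost surely, in at most $2q$ entries of each column.

**Lemma 1.** *If $\delta$ is confusable, then for every rule there are $g\in\{\pm\delta/2\}$ and an attack such that $\mathbb E\|Aggr-g\|^2\ge\|\delta\|^2/4$. Moreover, $\langle\mathbb E\,Aggr,g\rangle\le0$ if this expectation exists.*

The first theorem covers rotations, preconditioners and linear checksums. All proofs are in the appendix.

**Theorem 1.** *Let $\Sigma$ and $A\in\mathbb R^{m\times d}$ be arbitrary, with $m\ge d$. Let $1\le t<2q$ be an integer and put $k=\lceil(1-\frac{2q-t}{n})m\rceil$. For every integer $1\le p\le d-k$, there is a confusable $\delta$ with*
$$\|\delta\|^2\ge\frac{t^2}{144\,nq}\cdot\frac{p\,\lambda_{k+p}}{\ln(16m/p)} .$$

**Corollary 1.** *Let $\Sigma=\sigma^2I$ and $\gamma\le q/n\le\frac12-\gamma$.*

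*(a) If $(1-2q/n)m\le(1-\gamma)d$, then every encoder and rule have worst-case mean squared error at least $c\,d\sigma^2$.*

*(b) If $(1-2q/n)m\ge(1+\gamma)d$, then some encoder and rule have mean squared error at most $C\sigma^2(1+d/n)$.*

Without encoding, Theorem 1 involves the eigenvalues near index $(1-2q/n)d$. The attack from the introduction lowers this index.

**Theorem 2.** *(a) Let $\gamma\le q/n\le1/4$, and let $\Sigma$ have random eigenvectors. With probability at least $1-e^{-cd}$, there is a confusable $\delta$ with*
$$\|\delta\|^2\ge c\,d\,\lambda_{\lceil(\beta+\gamma)d\rceil}.$$

*(b) Let $q>n/4$. For every $\Sigma$ and every $k\in[d]$, there is a confusable $\delta$ with*
$$\|\delta\|^2\ge\Big(\frac{4q-n}{3n}\Big)^2\,\frac kd\sum_{l\ge k}\lambda_l .$$

## 4 Subspace-based Aggregation

Throughout this section and its proofs, assume $q/n\ge\gamma$ and $\beta\ge\gamma$. In particular, $q<n/4$. Put
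$$r=\lfloor(\beta-\gamma)d\rfloor,\qquad s=(1-\beta+\gamma/2)d,\qquad L=\lceil8/\gamma\rceil .$$
A vector is *sparse* if it has at most $s$ nonzero coordinates. For a subspace $\mathcal U$, let $H=H_{\mathcal U}$ be the orthogonal projection onto $\mathcal U^\perp$.

**Definition 2.** An $r$-dimensional subspace $\mathcal U$ is *regular*, with parameter $\eta$, if:

1. $\|Hx\|\ge\eta\|x\|$ for every sparse $x$.
2. On every $L$-dimensional subspace spanned by sparse vectors, the fourth largest singular value of $H$ is at least $\eta$.

**Lemma 2.** *There is $\eta=\eta(\gamma)\in(0,1)$ such that a uniformly random $r$-dimensional subspace is regular with probability at least $1-e^{-cd}$.*

We fix this $\eta$. Our rule looks for a concentrated explanation of the received matrix.

**Definition 3.** Let
$$\operatorname{cost}_{\mathcal U}(X)=\|\operatorname{Cov}X\|+\operatorname{tr}(H_{\mathcal U}\operatorname{Cov}X).$$
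For a finite family $\mathcal F$ of subspaces, the rule $Fit_{\mathcal F}$ minimizes $\operatorname{cost}_{\mathcal U}(X')$ over $\mathcal U\in\mathcal F$ and over all $X'$ that differ from $\tilde X$ in at most $q$ entries per column. It outputs the mean row of $X'$, breaking ties measurably.

The minimum exists because $\sqrt{\operatorname{cost}_{\mathcal U}}$ is a seminorm and $X'$ ranges over finitely many affine spaces.

### 4.1 Known Subspace

The first guarantee makes no distributional assumption.

**Theorem 3.** *If $\mathcal U$ is regular, then for every correct matrix $X$ and every attack,*
$$\|Fit_{\{\mathcal U\}}-\bar x\|^2\le C\operatorname{cost}_{\mathcal U}(X).$$

**Corollary 2.** *Let $q/n\ge\gamma$ and $\beta\ge\gamma$, and let $\Sigma$ have random eigenvectors. With probability at least $1-e^{-cd}$, simultaneously for all choices of eigenvalues,*
$$c\Big[\lambda_1+\frac{\operatorname{tr}\Sigma}n+T\big((\beta+\gamma)d\big)\Big]\le\operatorname{Risk}(\Sigma)\le C\Big[\lambda_1+\frac{\operatorname{tr}\Sigma}n+T\big((\beta-\gamma)d\big)\Big].$$

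### 4.2 Unknown Covariance

When $\Sigma$ is unknown, the attacker can also suggest a false subspace. With enough workers, this does not move the threshold.

**Theorem 4.** *Let $\mathcal F$ be a maximal family of regular subspaces whose projections are pairwise more than $d^{-1/2}$ apart. Suppose that $n\ge Cd^2\log d$. Then for Gaussian gradients with any $g$ and $\Sigma$, and for every attack,*
$$\mathbb E\|Fit_{\mathcal F}-g\|^2\le C\inf_{\mathcal U\ \mathrm{regular}}\big[\lambda_1+\operatorname{tr}(H_{\mathcal U}\Sigma)\big].$$
*If $\Sigma$ has random eigenvectors, then with probability at least $1-e^{-cd}$ the right side is at most $C[\lambda_1+T((\beta-\gamma)d)]$.*

A mean squared error of at most $R<\|g\|^2$ gives the angle condition of resilience with $\sin\alpha=\sqrt R/\|g\|$. The moment condition follows from inequality (5) in the appendix, which bounds the output by a multiple of $\sum_i\|v_i\|$.

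### 4.3 Time Complexity

The rule enumerates fault patterns and subspaces, so it takes exponential time. Its purpose is to show that the lower bound has the correct threshold.

## 5 Related Works

In the classic model, dimension-free robust mean estimation is well understood (Diakonikolas et al., 2016; Minasyan and Zhivotovskiy, 2023). Choosing an explanation with small covariance is a standard idea there; see, for example, Allouah et al. (2023).

The closest work is that of Liu et al. (2021), whose value-fraction adversary is the generalized Byzantine attacker. They introduce Hamming couplings and prove Mahalanobis lower bounds for full-rank covariances. They also give upper bounds when the whole distribution, including its mean, lies in a known subspace. Corollary 1(b) is their minimum-distance argument, included to show that part (a) is sharp.

Diakonikolas et al. (2025) study regression in this model. They shift Gaussian means one coordinate at a time and sacrifice a coordinate to satisfy a linear constraint. Lemma 4 builds on both ideas.

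Our results extend these two papers in three ways.

- **Sharp thresholds.** We identify the critical rank and rate, allowing an unrestricted mean and a covariance that is only approximately of low rank.
- **Unknown structure.** The unknown-subspace algorithm of Liu et al. treats missing entries. Theorem 4 treats replacements at unknown locations.
- **Exact budgets.** The earlier couplings respect the budget with high probability. Ours always do.

Several proof ideas come from other areas. The inequality in Lemma 3 is a vertex-isoperimetric inequality in the tradition of Harper (1966). The use of Šidák's inequality in Theorem 1 follows Gluskin (1989). Lemma 5 is a noise-tolerant relative of list decoding for generic codes (Brakensiek et al., 2023). Lemma 7 adapts random-coordinate pruning (Kopparty et al., 2018) and its use for proximity gaps (Goyal and Guruswami, 2025).

## 6 Conclusion

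For Gaussian gradients with random eigenvectors and fixed $q/n<1/4$, about $\beta d$ leading eigenvalues in the trace bound can be replaced by the largest one and the sampling error. The remaining eigenvalues cannot be removed.

We leave open whether the threshold is attainable in polynomial time, and whether $O(d)$ workers suffice when the covariance is unknown. For specially chosen eigenvectors and $q\le n/4$, our general lower bound reaches only the index $(1-2q/n)d$. It also does not cover nonlinear or worker-specific encoders.

## 7 Appendix

We use four standard facts.

- **(F1)** Let $P,Q$ be laws on $\mathbb R^b$, and let $\mathcal R$ be a closed relation. If $P(K)\le Q(\mathcal R(K))$ for all compact $K$, then some coupling of $P$ and $Q$ is supported on $\mathcal R$ (Strassen, 1965).
- **(F2)** A centered Gaussian vector $y$ satisfies $\Pr(|y_j|\le a_j\ \forall j)\ge\prod_j\Pr(|y_j|\le a_j)$ (Šidák, 1967).
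- **(F3)** The squared projection of a unit vector onto a random $k$-dimensional subspace of $\mathbb R^b$ is at least $k/(2b)$, except with probability $e^{-k/16}$ (Dasgupta and Gupta, 2003).
- **(F4)** If $G$ is an $n\times d$ standard Gaussian matrix, then $\|G\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{\lambda_1}(\sqrt n+u)$, except with probability $e^{-u^2/2}$. This is the Chevet–Gordon bound with Gaussian concentration. In particular, $\mathbb E\|\operatorname{Cov}X\|\le C(\lambda_1+\operatorname{tr}\Sigma/n)$ for i.i.d. $N(g,\Sigma)$ rows.

### 7.1 Exact Couplings

**Proof of Lemma 1.** Translate the coupling so that the matrices $X,Y$ correspond to the means $-\delta/2$ and $\delta/2$. In each column, replace the entries of $X$ by those of $Y$ at the first $q$ disagreements, or at all of them if there are fewer. The result $\tilde X$ is a legal corruption of both matrices.

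In either case, the attacker samples $\tilde X$ from its conditional law given the correct matrix. The output then has the same law under both means. If it is not integrable, its mean squared error is infinite. Otherwise, choose the sign of $g$ so that $\langle\mathbb E\,Aggr,g\rangle\le0$. Then $\|\mathbb E\,Aggr-g\|\ge\|g\|$. ∎

**Lemma 3.** *Let $u\in\mathbb R^b$, and let $t\ge3\sqrt b\,\|u\|$ be a positive integer. Then $N(0,I_b)$ and $N(u,I_b)$ can be coupled to differ in at most $t$ coordinates almost surely.*

**Proof.** By composing $t$ couplings, we may assume $t=1$, so that $\|u\|\le h_b:=1/(3\sqrt b)$. Let $\nu$ be standard Gaussian measure and $\Phi$ the normal distribution function. Put $\Psi_h(a)=\Phi(\Phi^{-1}(a)+h)$, which is concave in $a$. For compact $K$, let $K^+$ be its Hamming neighborhood of radius one. We prove
$$\nu(K^+)\ge\Psi_{h_b}(\nu(K)).\tag{1}$$
By the Neyman–Pearson lemma, the right side is at least the $N(u,I_b)$ measure of $K$. So (1) and (F1) give the result.

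We use induction on $b$. The cases $b=1$ and $\nu(K)=0$ are immediate. Put $h=h_{b-1}$. Let $a(x)$ be the measure of the section of $K$ with last coordinate $x$, and put $a=\nu(K)$ and $M=\sup_xa(x)$. The section of $K^+$ at $x$ contains every section of $K$, as well as the neighborhood of the section at $x$. Its measure is therefore at least $\max\{M,\Psi_h(a(x))\}$.

If $M\ge\Psi_h(a)$, we are done. Otherwise, write $M=\Phi(z+h)$ and $a=\Phi(z+y)$, with $0<y\le h$. Let $\ell$ be the affine function that agrees with $\Psi_h$ at $\Phi(z)$ and at $M$. By concavity, $\ell\le\max\{M,\Psi_h\}$ on $[0,M]$. Hence
$$\nu(K^+)\ge\ell(a)=\Phi(z+h+y'),\qquad\text{where }F_1(y')=F_0(y).$$
Here $F_i$ is the distribution function on $[0,h]$ with density $f_i(x)\propto e^{-(z+ih+x)^2/2}$.

Suppose that $y'<y$. Since $e^{-h^2}\le f_1/f_0\le e^{h^2}$,
$$\int_{y'}^yf_1=F_1(y)-F_0(y)\le(e^{h^2}-1)\min\{F_1(y'),\,1-F_1(y)\}.$$
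The density $f_1$ is unimodal. So for each $x\in[y',y]$, it is at most $f_1(x)$ on one whole side of $x$. This gives $hf_1(x)\ge\min\{F_1(y'),1-F_1(y)\}>0$. It follows that $y-y'\le h(e^{h^2}-1)\le2h^3$.

Thus $\nu(K^+)\ge\Psi_{h-2h^3}(a)$ in all cases. Finally, $h_{b-1}-h_b\ge\frac1{12}(b-1)^{-3/2}\ge2h^3$, which proves (1). ∎

For a correct message $x=Av$, write $V(j\mid K)=\operatorname{Var}(x_j\mid x_l,\ l\in K\setminus\{j\})$.

**Lemma 4.** *Let $K_1,\dots,K_n\subseteq[m]$, let $t\ge1$ be an integer, and put $u=A\delta$. Suppose that each $j\in[m]$ satisfies one of the following conditions.*

1. *$u_j=0$, and $j$ is missing from at most $2q$ of the sets.*
2. *$j$ is missing from at most $2q-t$ of the sets, and $u_j^2\le(\frac t{3n})^2V(j\mid K_i)$ whenever $j\in K_i$.*

*Then $\delta$ is confusable.*

**Proof.** Call entry $(i,j)$ *kept* if $j\in K_i$. We shift the mean of the kept entries one column at a time.

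When column $j$ is shifted by $u_j\ne0$, the joint law of the other kept entries is unchanged. Couple them identically and condition on them. The $b\le n$ kept entries of column $j$ are then independent Gaussians with variances $V(j\mid K_i)$. After standardization, their mean shifts by a vector of norm at most $\sqrt b\,t/(3n)\le t/(3\sqrt b)$. Lemma 3 realizes this shift with at most $t$ changes.

Compose these couplings. Then draw the remaining entries of both matrices from their conditional laws. Every column has at most $2q$ disagreements. ∎

### 7.2 Lower Bounds

**Proof of Theorem 1.** Put $b=2q-t$. Among families $(K_i)$ in which each $j$ is missing from exactly $b$ sets, maximize
$$\prod_i\det\big((A\Sigma A^\top+\omega I)_{K_i,K_i}\big),\qquad\omega>0 .$$
Adding an index multiplies a determinant by the corresponding conditional variance. Moving $j$ from one set to another cannot increase the product.

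Some family is optimal along a sequence $\omega\downarrow0$. Conditional variances are infima of quadratic forms that decrease with $\omega$, so they converge. For that family,
$$V(j\mid K_i)\le N_j:=\min_{i':\,j\in K_{i'}}V(j\mid K_{i'})\qquad\text{whenever }j\notin K_i.\tag{2}$$

Let $P_i$ project onto the kernel of the rows of $A\Sigma^{1/2}$ indexed by $K_i$, and put $P=\frac1n\sum_iP_i$. Then $0\preceq P\preceq I$ and $\operatorname{tr}(I-P)\le\frac1n\sum_i|K_i|\le k$.

Draw $z=\Sigma^{1/2}P^{1/2}\xi$ with $\xi\sim N(0,I)$. The $j$th diagonal entry of $A\Sigma^{1/2}P_i\Sigma^{1/2}A^\top$ is zero for $j\in K_i$, and equals $V(j\mid K_i)$ otherwise. By (2), $\operatorname{Var}(Az)_j\le bN_j/n$. With $\Lambda=2\ln(16m/p)$, (F2) gives
$$\Pr\big((Az)_j^2\le\Lambda bN_j/n\ \ \forall j\big)\ge\Big(1-\frac p{16m}\Big)^m\ge e^{-p/8}.$$

Let $E$ project onto the top $k+p$ eigenvectors of $\Sigma$. Then $\|z\|^2\ge\lambda_{k+p}\|EP^{1/2}\xi\|^2$. The eigenvalues $\mu_l$ of $P^{1/2}EP^{1/2}$ lie in $[0,1]$ and sum to at least $p$. Since $1+3\mu\ge4^\mu$ on $[0,1]$, the exponential Markov inequality gives
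$$\Pr\big(\|EP^{1/2}\xi\|^2\le p/4\big)\le e^{3p/8}\prod_l(1+3\mu_l)^{-1/2}\le e^{3p/8}2^{-p}<e^{-p/8}.$$

So some $z$ satisfies all the coordinate bounds and has $\|z\|^2\ge p\lambda_{k+p}/4$. By Lemma 4, $\delta=\frac t{3n}\sqrt{\frac n{\Lambda b}}\,z$ is confusable. The stated bound follows from $b\le2q$. ∎

**Proof of Corollary 1.** (a) If $m<d$, every vector in $\ker A$ is confusable. Otherwise, $d\le m\le d/(2\gamma)$. Apply Theorem 1 with $t=\lfloor\gamma^2n/2\rfloor$ and $p=\lfloor\gamma d/2\rfloor$, noting that $k\le(1-3\gamma/4)d+1$. Then use Lemma 1.

(b) Choose $A$ with every $d$ rows independent. Among gradient matrices whose encodings differ from $\tilde X$ in at most $q$ entries per column, select one with the smallest covariance norm. Output its mean.

Let $D$ be its difference from the true gradient matrix $Y$. The encoding of $D$ has at most $2qm$ nonzero entries, and each nonzero row of $D$ contributes more than $m-d$. With $\varepsilon=q/n$, the fraction of nonzero rows is at most
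$$\frac{2\varepsilon m}{m-d}\le\frac{2\varepsilon(1+\gamma)}{2\varepsilon+\gamma}\le1-2\gamma^2.$$
Hence $2\gamma^2\|\bar D\|^2\le\|\operatorname{Cov}D\|\le4\|\operatorname{Cov}Y\|$. Now use (F4) and $\mathbb E\|\bar y-g\|^2=d\sigma^2/n$. ∎

**Proof of Theorem 2.** (a) Put $t=\lfloor\gamma n/8\rfloor$, and fix a set $J$ of $\lfloor\gamma d/4\rfloor$ coordinates. For $2q-t$ rows, take $K_i=[d]\setminus J$.

Arrange the other $n'=n-2q+t\ge2q$ rows in a cycle. All of them keep $J$. Each coordinate outside $J$ is omitted from $2q$ consecutive rows, starting where the previous coordinate stopped. This produces at most $2d$ distinct sets on the cycle, each of size
$$|K_i|\le|J|+(1-2q/n')d+1\le(\beta+\gamma/2)d+1 .$$

Let $k=\lceil(\beta+\gamma)d\rceil\le d$. Let $\mathcal U$ be the span of the top $k$ eigenvectors, with projection $\Pi$. Since $\Sigma\succeq\lambda_k\Pi$, for $j\in J$ and a row $i$ on the cycle we have
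$$V(j\mid K_i)\ge\lambda_k\min_{\operatorname{supp}w\subseteq K_i\setminus\{j\}}\|\Pi(e_j-w)\|^2 .$$
The minimum is the squared projection of $e_j$ onto $\{x\in\mathcal U:x_{K_i\setminus\{j\}}=0\}$. This is a uniformly random subspace of dimension $k-|K_i|+1\ge\gamma d/2$ in the space of the remaining coordinates.

By (F3) and a union bound over at most $2d^2$ pairs, all these minima are at least $\gamma/4$ with probability $1-e^{-cd}$. Lemma 4 now applies to $\delta=\frac t{3n}\sqrt{\gamma\lambda_k/4}\;\mathbf 1_J$.

(b) We may assume $\lambda_k>0$. Choose $J$ of size $k$ maximizing $\det\Sigma_{J,J}$. Exchanging $j\in J$ for another index cannot increase this determinant, so
$$V(j\mid J)\ge\max_l\operatorname{Var}(v_l\mid v_{J\setminus\{j\}})\ge\frac1d\sum_{l\ge k}\lambda_l ,$$
where $v_l$ here denotes a coordinate of $v\sim N(g,\Sigma)$. The last inequality holds because conditioning on $k-1$ linear forms removes at most $\lambda_1+\dots+\lambda_{k-1}$ from the trace.

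Put $t=4q-n$. Take $K_i=J$ for $2q$ rows and $K_i=[d]\setminus J$ for the other $n-2q=2q-t$ rows. Apply Lemma 4 with $\delta_j=\frac t{3n}\sqrt{V(j\mid J)}$ on $J$ and $\delta_j=0$ elsewhere. ∎

### 7.3 Known Subspace

**Proof of Lemma 2.** Put $k=d-r$, so that $k\ge\gamma d$ and $k-s\ge\gamma d/2$. Realize $\mathcal U$ as the kernel of a $k\times d$ matrix $G$ with independent $N(0,1/d)$ entries. Then $G=GH$. By (F4), $\|G\|\le3$ except with probability $e^{-d/2}$.

If regularity fails, then for $(w,\ell)=(1,1)$ or $(L,L-3)$ there is a $d\times w$ matrix $B$ with three properties. Its columns are orthonormal. Its range is spanned by sparse vectors. Its first $\ell$ columns satisfy $\|Hb_a\|<\eta$.

We cover the matrices having the first two properties. Write the sparse spanning vectors as $Bz_1,\dots,Bz_w$, with supports $S_1,\dots,S_w$. Row $j$ of $B$ lies in
$$\{z_a:j\notin S_a\}^\perp\subseteq\mathbb R^w .$$
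There are at most $2^w$ such subspaces. Their dimensions, summed over the rows, total $\sum_a|S_a|\le ws$.

The supports can be chosen in at most $2^{wd}$ ways. Approximate each subspace by one of the same dimension from a fixed $\eta$-net of projections, of size at most $(3/\eta)^{w^2}$. Projecting the rows onto these approximations moves $B$ by at most $\eta\sqrt w$ in Frobenius norm. The result lies in a ball of radius $\sqrt w$ in a space of dimension at most $ws$. Cover that ball at radius $\eta\sqrt w$.

Choosing one admissible matrix from each nonempty covering ball gives a $4\eta\sqrt w$-net of matrices with orthonormal columns. Its size is at most
$$2^{wd}(3/\eta)^{ws+w^22^w}.$$

If regularity fails and $\|G\|\le3$, some net point has $\|Gb'_a\|\le15\eta\sqrt w$ for all $a\le\ell$. For a fixed net point, these vectors are independent $N(0,I_k/d)$. The event therefore has probability at most $(C\eta)^{k\ell}$, with $C$ independent of $\eta$.

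In both cases $k\ell-ws\ge\gamma d/2$. For large $d$, the union bound is at most $C^d\eta^{\gamma d/4}$. This is below $e^{-d}$ when $\eta$ is small enough. ∎

**Lemma 5.** *Let $\mathcal U$ be regular.*

*(a) If $z\in\mathcal U$ and $|Z^c|\le s$, then $\|z_Z\|\ge\frac\eta2\|z\|$.*

*(b) Let $\rho>0$, and let $F$ be a subspace of dimension at most three. All sparse $x$ with $\operatorname{dist}(Hx,F)\le\rho$ lie within $2L\rho/\eta$ of a single subspace of dimension less than $L$.*

**Proof.** (a) Since $Hz=0$, we have $\eta\|z_{Z^c}\|\le\|Hz_{Z^c}\|=\|Hz_Z\|\le\|z_Z\|$.

(b) By compactness of the Grassmannian, it suffices to treat a finite set of such vectors. Put $M=2L\rho/\eta$. Choose $x_1,\dots,x_w$ from the set, with $0\le w\le L$, to maximize $\operatorname{vol}(x_1,\dots,x_w)/M^w$. The empty choice has value one. If $w<L$, every other vector is within $M$ of their span, as required.

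Suppose that $w=L$. Each $x_a$ is at distance at least $M$ from the span of the others, so $\|\sum_a\alpha_ax_a\|\ge M\|\alpha\|_\infty$. The combinations whose image under $H$ is orthogonal to $F$ form a space of dimension at least $L-3$. On that space,
$$\Big\|H\sum_a\alpha_ax_a\Big\|\le L\rho\|\alpha\|_\infty\le\frac\eta2\Big\|\sum_a\alpha_ax_a\Big\|.$$
This contradicts the second condition of regularity. ∎

Call a row *light* if it has at most $s_0=(1-\beta+\gamma/4)d$ nonzero entries. The next count is where $\beta$ enters the upper bound.

**Lemma 6.** *Let $D$ have at most $2q$ nonzero entries per column, and let $Z_i$ be the zero set of row $D_i$. Suppose that $I$ contains all but at most $\gamma n/16$ of the light rows. Then for every $y\in\mathbb R^d$,*
$$\frac1n\sum_{i\in I}\|y_{Z_i}\|^2\ge\frac\gamma{16}\|y\|^2 .$$

**Proof.** Since $2q=(1-\beta)(n-2q)$, the number of rows that are not light is at most
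$$\frac{2q}{1-\beta+\gamma/4}\le(n-2q)(1-\gamma/4)\le n-2q-\gamma n/8 .$$
Thus $|I|\ge2q+\gamma n/16$. Every column therefore vanishes in at least $\gamma n/16$ rows of $I$. ∎

**Proof of Theorem 3.** Let $X'$ be the minimizer, and put $D=X'-X$ and $\delta=\bar D$. Since $X$ is feasible, $\operatorname{cost}_{\mathcal U}(D)\le4\operatorname{cost}_{\mathcal U}(X)$. Take any $\tau>0$ with $\tau^2\ge\operatorname{cost}_{\mathcal U}(D)$.

Let $I$ consist of the light rows with $\|H(D_i-\delta)\|^2\le16\tau^2/\gamma$. By Markov's inequality, Lemma 6 applies to $I$. By Lemma 5(b), these rows lie within $C\tau$ of a subspace $W$ of dimension at most $L$, which we may take to contain $\delta$. Writing $P_W$ for its projection,
$$\frac\gamma{16}\|\delta\|^2\le\frac1n\sum_{i\in I}\|D_i-\delta\|^2\le\operatorname{tr}(P_W\operatorname{Cov}D)+C\tau^2\le(L+C)\tau^2 .$$
Let $\tau^2$ decrease to $\operatorname{cost}_{\mathcal U}(D)$. ∎

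**Proof of Corollary 2.** For the upper bound, apply Lemma 2 and Theorem 3 to the span of the top $r$ eigenvectors, and use (F4).

For the lower bound, Theorem 2(a) gives the tail term. The Gaussian minimax risk without an attack is $\operatorname{tr}\Sigma/n$. Finally, apply Lemma 3 with $t=2q$ to the top principal components of the $n$ rows. This shows that a shift of length $\frac{2q}{3n}\sqrt{\lambda_1}$ is confusable. The random events used depend only on the eigenvectors. ∎

### 7.4 Unknown Covariance

Put $p=\gamma/64$. The next lemma says that a Gaussian point is unlikely to support a large false shift, whichever regular subspace is proposed.

**Lemma 7.** *There is $M=M(\gamma)$ with the following property. Let $\mathcal U$ be regular, $\tau>0$ and $\|\delta\|>M\tau$. There is a subspace $W_0$ of dimension at most $L$, depending only on $(\mathcal U,\delta,\tau)$, such that the following set $\mathcal B$ has probability less than $p$ under every centered Gaussian law.*

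*The set $\mathcal B$ consists of the points $x$ for which there are a set $Z$ with $|Z^c|\le s_0$ and a vector $D$ vanishing on $Z$ such that*
$$\|H(x+D-\delta)\|\le\tau,\qquad\|P_{W_0}(D-\delta)\|\le\tau,\qquad\|\delta_Z\|^2\ge p\|\delta\|^2.\tag{3}$$

**Proof.** Apply Lemma 5(b) with $F=\operatorname{span}(H\delta)$ and $\rho=C_1\tau$. Let $W_0$ be the span of the resulting subspace and $\delta$. The constant $C_1$ is determined in Step 3. Steps 1–3 do not use $W_0$, so this choice is not circular.

Suppose that $\mathcal B$ has probability at least $p$. For each $Z$, the points having a witness with that $Z$ form a Borel set. We may therefore choose $Z$ measurably as a function of $x$.

**Step 1: restrict to an ellipse.** If $\xi,\xi'$ are independent samples, then $x_\phi=\xi\cos\phi+\xi'\sin\phi$ has the same law for every $\phi$. Fix $\xi,\xi'$ such that $x_\phi\in\mathcal B$ for at least a fraction $p$ of the angles. Call these angles *good*, and let $D_\phi,Z_\phi$ be their witnesses. Put $Z_\phi=\emptyset$ for the other angles.

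The vectors $y_\phi=\delta-x_\phi$ lie in a space $Y$ of dimension at most three. By (3) and Lemma 5(b) with $F=HY$, all $D_\phi$ lie within $C\tau$ of a subspace $W$ of dimension less than $L$. Put $\mathcal V=(I-H)(W+Y)\subseteq\mathcal U$, of dimension $w\le L+2$. For every good angle, there is $z_\phi\in\mathcal V$ with
$$\|D_\phi-y_\phi-z_\phi\|\le C\tau .$$

**Step 2: find a common zero set.** Let $B$ be an orthonormal basis matrix of $\mathcal V$, and let $B_Z$ consist of its rows in $Z$. Draw a $w$-element set $J$ with probability $\det(B_J)^2$. Independently, draw $j$ with probability $\delta_j^2/\|\delta\|^2$. By the Cauchy–Binet formula,
$$\mu(Z):=\Pr(J\cup\{j\}\subseteq Z)=\det(B_Z^\top B_Z)\,\frac{\|\delta_Z\|^2}{\|\delta\|^2}.$$
Lemma 5(a) and (3) give $\mu(Z_\phi)\ge p(\eta/2)^{2L+4}$ for good angles.

Draw $N=L+2$ independent uniform angles $\phi_1,\dots,\phi_N$. Conditioning on $(J,j)$ and applying Jensen's inequality gives
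$$\mathbb E\,\mu\Big(\bigcap_aZ_{\phi_a}\Big)\ge\big(p^2(\eta/2)^{2L+4}\big)^N=:2\kappa .$$
The probability that two angles are within circular distance $\kappa/N^2$ is less than $\kappa$. Since $\mu\le1$, we can fix angles separated by this distance such that $Z=\bigcap_aZ_{\phi_a}$ has $\mu(Z)\ge\kappa$.

All these angles are good. The eigenvalues of $B_Z^\top B_Z$ are at most one, so
$$\|\delta_Z\|^2\ge\kappa\|\delta\|^2,\qquad\|z_Z\|^2\ge\kappa\|z\|^2\quad\text{for all }z\in\mathcal V.$$
From now on, we abbreviate the subscript $\phi_a$ to $a$.

**Step 3: decode the center of the ellipse.** Define $Qy=y+z(y)$, where $z(y)\in\mathcal V$ minimizes $\|(y+z)_Z\|$. The minimizer is unique, and $Q$ is linear. Since $D_a$ vanishes on $Z$,
$$\sqrt\kappa\,\|z(y_a)-z_a\|\le2\|(y_a+z_a)_Z\|\le C\tau .$$
Hence $\|Qy_a-D_a\|\le C\tau$ for every $a$.

For any three of the separated angles, there are coefficients $|\alpha_a|\le C$ with $\sum_a\alpha_a(1,\cos\phi_a,\sin\phi_a)=(1,0,0)$. Then $\delta=\sum_a\alpha_ay_a$. So $u=Q\delta$ satisfies
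$$\Big\|u-\sum_a\alpha_aD_a\Big\|\le C\tau,\qquad\sum_a\alpha_a=1.\tag{4}$$

Let $S$ be the set of coordinates lying in at most two of the sets $Z_a$. Then $|S|\le s_0N/(N-2)\le s$. Every coordinate outside $S$ is a common zero of some triple. Restricting (4) to these zeros and summing over the triples gives $\|u_{S^c}\|\le C_1\tau$, where $C_1$ depends only on $\gamma$.

**Step 4: compare $u$ with $\delta$.** We have $H(u-\delta)=0$. Thus $u_S$ is sparse and $\|H(u_S-\delta)\|\le C_1\tau$. By the choice of $W_0$, the vector $u-\delta$ lies within $C\tau$ of $W_0$.

On the other hand, (4) and the second condition in (3) give $\|P_{W_0}(u-\delta)\|\le C\tau$. Therefore $\|u-\delta\|\le C\tau$. Since $Z\subseteq S^c$,
$$\sqrt\kappa\,\|\delta\|\le\|\delta_Z\|\le\|u_Z\|+\|u-\delta\|\le C\tau .$$
This is a contradiction when $M$ is large enough. ∎

**Proof of Theorem 4.** Let $(\mathcal U,X')$ be the minimizer, with $H=H_{\mathcal U}$, and put $D=X'-X$. Each column of $D$ has at least $n/2$ zeros. For any $\mathcal U_0\in\mathcal F$, feasibility of $(\mathcal U_0,X)$ gives
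$$\|\operatorname{Cov}D\|\le4\operatorname{cost}_{\mathcal U_0}(X),\qquad\|\bar D\|^2\le2\operatorname{tr}\operatorname{Cov}D\le8d\operatorname{cost}_{\mathcal U_0}(X).\tag{5}$$
This settles the case $\Sigma=0$.

Otherwise, fix a regular $\mathcal U_*$ and put $\sigma^2=\lambda_1+\operatorname{tr}(H_{\mathcal U_*}\Sigma)$. Choose $\mathcal U_0\in\mathcal F$ within $d^{-1/2}$ of $\mathcal U_*$. Then
$$\operatorname{tr}(H_{\mathcal U_0}\Sigma)\le2\operatorname{tr}(H_{\mathcal U_*}\Sigma)+2\operatorname{tr}\Sigma/d\le2\sigma^2 .$$

Write $\xi_i=v_i-g=\Sigma^{1/2}\zeta_i$ with standard Gaussian $\zeta_i$, and put $\omega=\|\frac1n\sum_i\zeta_i\zeta_i^\top\|$. By (F4), $\Pr(\omega>4)\le e^{-cn}$ and $\mathbb E\omega^2\le C$. The error of the rule is $\delta'=\bar D+\bar\xi$. Using (5), we always have
$$\operatorname{cost}_{\mathcal U_0}(X)\le3\omega\sigma^2,\qquad\|\bar\xi\|^2\le\omega\sigma^2,\qquad\|\delta'\|\le6\sigma\sqrt{d\omega}.\tag{6}$$

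Fix a $\sigma$-net of the ball of radius $12\sigma\sqrt d$, with at most $(25\sqrt d)^d$ points. A volume comparison also gives $|\mathcal F|\le(1+2\sqrt d)^{d^2}$. Put $\tau^2=1120L\sigma^2/\gamma$.

For each member of $\mathcal F$ and each net point of norm greater than $M\tau$, Lemma 7 supplies a deterministic set $\mathcal B$. Let $\mathcal E$ be the event that $\omega\le4$ and that each of these sets contains fewer than $2pn$ of the $\xi_i$. Since $n\ge Cd^2\log d$, Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le e^{-cn}$.

Suppose that $\mathcal E$ holds, and let $\delta$ be a net point within $\sigma$ of $\delta'$. The centered rows of $X'$ are $\xi_i+D_i-\delta'$, and $\|\bar D-\delta\|\le3\sigma$. Minimality, (5) and (6) give
$$\frac1n\sum_i\|H(\xi_i+D_i-\delta)\|^2\le13\sigma^2,\qquad\frac1n\sum_i(D_i-\delta)(D_i-\delta)^\top\preceq57\sigma^2I .$$

Assume that $\|\delta\|>M\tau$, and take $W_0$ and $\mathcal B$ for $(\mathcal U,\delta,\tau)$. By Markov's inequality, at most $(13+57L)\sigma^2n/\tau^2\le\gamma n/16$ rows violate one of the first two conditions in (3).

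Apply Lemma 6 to the remaining light rows. At least $\gamma n/32=2pn$ of them satisfy $\|\delta_{Z_i}\|^2\ge\frac\gamma{32}\|\delta\|^2$. For each of these rows, $\xi_i\in\mathcal B$. This contradicts $\mathcal E$.

Hence $\|\delta'\|\le M\tau+\sigma\le C\sigma$ on $\mathcal E$. By (6) and the Cauchy–Schwarz inequality, the complement contributes at most $Cd\sigma^2e^{-cn}\le C\sigma^2$ to the mean squared error. Taking the infimum over $\mathcal U_*$ proves the first claim. The second follows from Lemma 2, applied to the span of the top $r$ eigenvectors. ∎
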